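# Uniform upper Lipschitz estimates for the perturbed KKT systems of Ky Fan $k$-norm matrix conic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Ky Fan $k$-norm matrix conic optimization problem, Liu and Pan showed that the second-order sufficient condition and the strict Robinson's CQ make two perturbed KKT solution mappings locally upper Lipschitz at a given KKT point. We determine when this estimate holds, with one constant and one neighborhood, at all nearby KKT points whose primal and dual ranks have grown by at most $p$ and $q$. At a local minimizer, it holds if and only if a second-order condition of order $p$ and a constraint qualification of order $q$ hold at the reference point. The order $(0,0)$ strengthens the theorem of Liu and Pan under the same assumptions. The order $(\lfloor d/2\rfloor,\lfloor d/2\rfloor)$, where $d$ is the deficiency in strict complementarity, already gives strong regularity, and this threshold is sharp. The results hold for all spectral polyhedral cones, including products of semidefinite and second-order cones.

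**AMS Subject Classifications:** 90C30, 90C31, 49J53

## 1 Introduction

Let $\mathbb X=\mathbb R\times\mathbb R^{m\times n}$, $m\le n$, carry the trace inner product. For $1\le k\le m$, let $K=\{(t,X):\sigma_1(X)+\dots+\sigma_k(X)\le t\}$ be the Ky Fan $k$-norm cone. For $C^2$ mappings $f:\mathbb X\to\mathbb R$, $h:\mathbb X\to\mathbb R^l$ and $G:\mathbb X\to\mathbb X$, consider
$$\min\{f(x):\ h(x)=0,\ G(x)\in K\}.\tag{1}$$
The case $k=m$ covers the nuclear norm regularized least squares problem
$$\min_X\ \tfrac12\|\mathcal A(X)-b\|^2+\mu\|X\|_*,\qquad \mu>0.\tag{2}$$

Put $g=(h,G)$, $\mathcal K=\{0\}\times K$ and $L(x,y)=f(x)+\langle y,g(x)\rangle$. For $\delta=(\delta_f,\delta_g)$, the KKT points $w=(x,y)$ of the perturbed problem
$$\min\{f(x)-\langle\delta_f,x\rangle:\ g(x)-\delta_g\in\mathcal K\}\tag{3}$$
form the set
$$\widetilde{\mathcal J}(\delta)=\{(x,y):\ \nabla_xL(x,y)=\delta_f,\ y\in\mathcal N_{\mathcal K}(g(x)-\delta_g)\}.$$
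A second solution mapping is $\mathcal J=\Psi^{-1}$, where
$$\Psi(x,y)=\big(\nabla_xL(x,y),\ g(x)-\Pi_{\mathcal K}(g(x)+y)\big).$$

Fix a KKT point $\bar w=(\bar x,\bar y)$. Liu and Pan [12] proved that the second-order sufficient condition (SOSC) and the strict Robinson's CQ (SRCQ) give $\|w-\bar w\|\le\kappa\|\delta\|$ near $(0,\bar w)$ on the graphs of both mappings. They also proved that this estimate for $\mathcal J$ implies the SRCQ. The estimate compares perturbed solutions only with $\bar w$. It does not assert uniqueness or an error bound for any perturbed problem.

The contribution of this note is an exact description of when
$$\|w-w'\|\le\kappa\|\delta-\delta'\|\tag{4}$$
holds for all nearby graph points $(\delta,w)$ and all nearby graph points $(\delta',w')$ whose primal and dual ranks exceed those of $\bar w$ by at most $p$ and $q$.

Theorem 3.1 shows that, at a local minimizer, (4) is equivalent to two conditions $\mathrm{SOSC}_p$ and $\mathrm{SRCQ}_q$. For the nuclear norm, these count eigenvalues of the wrong sign. Estimate (4) is also equivalent to the mere local uniqueness of such KKT points under $C^2$-small changes of the data. Since $\mathrm{SOSC}_0$ and $\mathrm{SRCQ}_0$ are the classical conditions, the theorem contains that of [12] and strengthens its conclusion. We also identify the best constant, and in Theorem 3.2 we remove local optimality when the dual rank is unrestricted.

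The closest earlier result is that of Ding, Sun and Zhang [7]. For $C^2$-cone reducible sets they proved that, at a local minimizer, the estimate with $w'=\bar w$ is equivalent to the SOSC and the SRCQ. It was later studied for parabolically regular sets [14], for convex regularized problems [5, 17], and for nonunique multipliers [13, 15]. These works measure the distance to unperturbed solutions. At the other extreme, (4) for all pairs is Robinson's strong regularity [18], characterized for matrix problems in [19, 4].

For semidefinite programs, Bao, Ding, Feng and Li [1] characterized the Lipschitz invertibility of the KKT mapping restricted to a stratum of constant inertia. They also related the classical strong conditions to the uniform validity of their weak ones. In their estimate both points lie on one stratum, whereas $w$ is unrestricted in (4). To our knowledge, the intermediate orders have not been characterized before.

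We use the following notation.

- $\mathcal T_S$, $\mathcal N_S$ and $\Pi_S$ are the tangent cone, normal cone and projection mappings of a closed convex set $S$.
- For a closed convex cone $C$, its polar is $C^\circ$ and its lineality space is $\operatorname{lin}C$. The smallest face containing $e\in C$ is $F_C(e)$.
- $\bar z=g(\bar x)$, $\bar c=\bar z+\bar y$, $A=g'(\bar x)$ and $H=\nabla^2_{xx}L(\bar x,\bar y)$. The critical cone is $\mathcal C=\mathcal T_{\mathcal K}(\bar z)\cap\bar y^\perp$.

## 2 Preliminaries

From now on $\mathbb X$ is any Euclidean space. The range space $\mathbb Y$ of $g$ is a product of some $\mathbb R^{n_0}$ and finitely many matrix spaces of the form $\mathbb S^m$ or $\mathbb R^{m\times n}$, $m\le n$, of possibly different sizes.

The mapping $s:\mathbb Y\to\mathbb R^N$ keeps the $\mathbb R^{n_0}$-component. It replaces each symmetric component by its eigenvalues and each rectangular one by its singular values, in nonincreasing order. The linear isometry $\iota:\mathbb R^N\to\mathbb Y$ puts these coordinates back on the diagonals.

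Let $\mathscr G$ be the group acting trivially on $\mathbb R^{n_0}$, by $X\mapsto UXU^{\mathsf T}$ on symmetric factors, and by $X\mapsto UXV^{\mathsf T}$ on rectangular factors, with $U,V$ orthogonal. Let $\mathscr P$ be the group acting on $\mathbb R^N$ by permutations within each symmetric factor and signed permutations within each rectangular factor.

**Definition 2.1.** A *spectral polyhedral cone* is a set $\mathcal K=s^{-1}(P)$, where $P\subseteq\mathbb R^N$ is a $\mathscr P$-invariant polyhedral convex cone.

The cone in (1) is of this type, and everything below applies to any such $\mathcal K$. We shall twice use the following converse of Moreau's decomposition.

**(M)** *Let two cones $K_1,K_2$ satisfy $\langle K_1,K_2\rangle\le0$, and let every vector be the sum of orthogonal elements of $K_1$ and $K_2$. Then each cone is the polar of the other, and the summands are the projections.*

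Indeed, if $c=c_1+c_2\in K_1^\circ$ is such a sum, then $\|c_1\|^2=\langle c,c_1\rangle\le0$, so $c\in K_2$.

The trace inequalities of Fan and von Neumann give $\langle z,y\rangle\le\langle s(z),s(y)\rangle$. Hence (M) shows that $\mathcal K$ is closed and convex, and that
$$\mathcal K^\circ=s^{-1}(P^\circ),\qquad \Pi_{\mathcal K}(R\iota e)=R\iota\Pi_P(e)\quad(R\in\mathscr G,\ e\in\mathbb R^N).\tag{5}$$

Define the *ranks* of $z\in\mathcal K$ and $y\in\mathcal K^\circ$, and the *deficiency* $d$, by
$$r(z)=\dim F_P(s(z)),\qquad r^\circ(y)=\dim F_{P^\circ}(s(y)),\qquad d=N-r(\bar z)-r^\circ(\bar y).$$
For $\mathbb S^m_+$ these are the matrix ranks. For the nuclear norm cone, $r(\|X\|_*,X)=\operatorname{rank}X$.

Let $p,q\ge0$ be integers. We call $(z,y)\in\operatorname{gph}\mathcal N_{\mathcal K}$ a *$(p,q)$-pair* if $r(z)\le r(\bar z)+p$ and $r^\circ(y)\le r^\circ(\bar y)+q$. A point $(\delta,x,y)\in\operatorname{gph}\widetilde{\mathcal J}$ is a *$(p,q)$-point* if $(g(x)-\delta_g,y)$ is a $(p,q)$-pair. For $\operatorname{gph}\mathcal J$ we use the pair $(g(x)-\delta_g,y+\delta_g)$ instead.

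**Definition 2.2.** A mapping $\mathcal S\in\{\mathcal J,\widetilde{\mathcal J}\}$ is *uniformly upper Lipschitz of order $(p,q)$* if there are $\kappa\ge0$ and a neighborhood $\mathcal O$ of $(0,\bar w)$ such that (4) holds for all $(\delta,w),(\delta',w')\in\mathcal O\cap\operatorname{gph}\mathcal S$ of which the second is a $(p,q)$-point. If (4) is required only for $(\delta',w')=(0,\bar w)$, then $\mathcal S$ is *locally upper Lipschitz at $0$ for $\bar w$*.

**Lemma 2.1.** *Each property in Definition 2.2 holds for $\mathcal J$ if and only if it holds for $\widetilde{\mathcal J}$.*

The proof is in Appendix A. The next notion is modeled on Kojima's strong stability [11] and involves no estimate.

**Definition 2.3.** *Stable uniqueness of order $(p,q)$* holds if there are $\varepsilon>0$ and a neighborhood $\mathcal V$ of $\bar w$ with the following property. Let $(\hat f,\hat g)$ be within $\varepsilon$ of $(f,g)$ in the $C^2$ norm on the unit ball around $\bar x$. If $(x',y')\in\mathcal V$ is a KKT point for $(\hat f,\hat g)$ and $(\hat g(x'),y')$ is a $(p,q)$-pair, then $\mathcal V$ contains no other KKT point for $(\hat f,\hat g)$.

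Appendix B shows that $\mathcal K$ is $C^2$-cone reducible, so the following known facts apply. Part (a) is [7, Lemma 10]; for the Ky Fan cone see also [12, Proposition 3.1]. Part (b) follows from Theorem 7, Lemmas 11–12 and the main theorem of [7].

**Lemma 2.2.**

**(a)** *There is a quadratic form $\Upsilon$, equal on $\mathcal C$ to the negative of the sigma term, such that $\Pi_{\mathcal K}'(\bar c;\chi+v)=\chi$ if and only if*
$$\chi\in\mathcal C,\qquad v-\tfrac12\nabla\Upsilon(\chi)\in\mathcal C^\circ,\qquad\langle\chi,v\rangle=\Upsilon(\chi).$$

**(b)** *Assume the SRCQ, that is, $A\mathbb X+\mathcal C=\mathbb Y$. If $\bar x$ is locally optimal, then $\langle u,Hu\rangle+\Upsilon(Au)\ge0$ whenever $Au\in\mathcal C$. If this inequality is strict for all such $u\ne0$ (the SOSC), then for all small $\delta$ there is $w_\delta=(x_\delta,y_\delta)\in\widetilde{\mathcal J}(\delta)$ such that $x_\delta$ is locally optimal for (3) and $w_\delta\to\bar w$ as $\delta\to0$.*

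We now prepare the conditions of higher order. After applying an element of $\mathscr G$ to $g$ and $\bar y$, we may assume $\bar c=\iota\bar\gamma$ with $\bar\gamma=s(\bar c)$. By (5), $\bar z=\iota\bar a$ and $\bar y=\iota\bar b$, where $\bar a=\Pi_P(\bar\gamma)$ and $\bar b=\bar\gamma-\bar a$.

In each matrix factor, associate subspaces $\mathbb Y_\alpha$ with linear forms $\alpha$ in the diagonal coordinates $\xi_1,\dots,\xi_m$ as follows. Here $E_{ij}$ are the matrix units, and symmetric factors use only the first line.
$$\begin{array}{ll}
\alpha=\xi_i-\xi_j\ \ (i<j):&\mathbb Y_\alpha=\operatorname{span}\{E_{ij}+E_{ji}\},\\
\alpha=\xi_i+\xi_j\ \ (i<j):&\mathbb Y_\alpha=\operatorname{span}\{E_{ij}-E_{ji}\},\\
\alpha=\xi_i:&\mathbb Y_\alpha=\operatorname{span}\{E_{ij}:j>m\}.
\end{array}$$
The reflection in $\ker\alpha$ belongs to $\mathscr P$ and commutes with $\Pi_P$. Thus $\alpha(\bar\gamma)=0$ if and only if $\alpha(\bar a)=\alpha(\bar b)=0$. So $\mathbb Y$ is the orthogonal sum of
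$$\mathbb T_+=\bigoplus_{\alpha(\bar a)\ne0}\mathbb Y_\alpha,\qquad
\mathbb T_0=\bigoplus_{\alpha(\bar a)=0\ne\alpha(\bar b)}\mathbb Y_\alpha,\qquad
\mathbb W=\iota(\mathbb R^N)\oplus\bigoplus_{\alpha(\bar\gamma)=0}\mathbb Y_\alpha .$$
Let $B$ be multiplication by $\alpha(\bar b)/\alpha(\bar a)$ on each $\mathbb Y_\alpha\subseteq\mathbb T_+$, and zero on $\mathbb T_0\oplus\mathbb W$. Put
$$Q=H+A^*BA.$$

The matrices in $\mathbb W$ are block diagonal, with one block for each distinct value of $\bar\gamma$ in the factor. The blocks are symmetric, with one exception: in a rectangular factor, the block for the value $0$, extended by the last $n-m$ columns, is arbitrary.

For $\omega\in\mathbb W$, let $\lambda(\omega)\in\mathbb R^N$ keep the $\mathbb R^{n_0}$-component and list the eigenvalues of each symmetric block and the singular values of each exceptional block, in nonincreasing order. Extend $\lambda$ to $\mathbb Y$ by $\lambda=\lambda\circ\Pi_{\mathbb W}$.

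Put $C=\mathcal T_P(\bar a)\cap\bar b^\perp$ and $D=C^\circ=\mathcal T_{P^\circ}(\bar b)\cap\bar a^\perp$. By polyhedral duality, each has dimension $d$ modulo its lineality space. Define
$$\rho_C(e)=\dim F_C(e)-\dim\operatorname{lin}C,\qquad C_p=\{e-e':\ e,e'\in C,\ \rho_C(e')\le p\},$$
and define $\rho_D$ and $D_q$ in the same way. The sets $C_p$ and $D_q$ are finite unions of polyhedral cones. Hence the cones
$$\mathcal C_p=\{\chi\in\mathbb T_+\oplus\mathbb W:\lambda(\chi)\in C_p\},\qquad
\mathcal D_q=\{\nu\in\mathbb T_0\oplus\mathbb W:\lambda(\nu)\in D_q\}$$
are closed.

**Definition 2.4.** The conditions of orders $p$ and $q$ are
$$\begin{aligned}
\mathrm{SOSC}_p:&\quad \langle u,Qu\rangle>0\ \text{ for all }u\ne0\text{ with }Au\in\mathcal C_p,\\
\mathrm{SRCQ}_q:&\quad \ker A^*\cap\mathcal D_q=\{0\}.
\end{aligned}$$

## 3 Main results

The first proposition straightens the graph of $\mathcal N_{\mathcal K}$ while keeping track of ranks. It is proved in Appendix B. Write $\rho=\rho_C\circ\lambda$, $\rho^\circ=\rho_D\circ\lambda$ and $\mathbb V=(\mathbb T_+\oplus\mathbb W)\times(\mathbb T_0\oplus\mathbb W)$.

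**Proposition 3.1.**

**(a)** *$\mathcal C_0=\mathcal C$, $\mathcal D_0=\mathcal C^\circ$, and $\Upsilon(\chi)=\langle\chi,B\chi\rangle$ on $\mathcal C$. Thus $\mathrm{SOSC}_0$ and $\mathrm{SRCQ}_0$ are the SOSC and the SRCQ.*

**(b)** *We have*
$$\mathcal C_p=\{\chi-\chi':\chi,\chi'\in\mathcal C,\ \rho(\chi')\le p\},\qquad
\mathcal D_q=\{\nu-\nu':\nu,\nu'\in\mathcal C^\circ,\ \rho^\circ(\nu')\le q\}.$$

**(c)** *There is a $C^\infty$ mapping $\varphi=(\varphi_1,\varphi_2):\mathbb V\to\mathbb Y\times\mathbb Y$ with*
$$\varphi(0)=(\bar z,\bar y),\qquad\varphi'(0)(\chi,\nu)=(\chi,B\chi+\nu),\qquad\varphi_1(0,\cdot)\equiv\bar z.$$
*It maps a neighborhood of $0$ in $\operatorname{gph}\mathcal N_{\mathcal C}$ homeomorphically onto a neighborhood of $(\bar z,\bar y)$ in $\operatorname{gph}\mathcal N_{\mathcal K}$. There, $(z,y)=\varphi(\chi,\nu)$ satisfies*
$$r(z)=r(\bar z)+\rho(\chi),\qquad r^\circ(y)=r^\circ(\bar y)+\rho^\circ(\nu).$$

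**(d)** *If $j\ge\lfloor d/2\rfloor$, then $\mathcal C_j\cup(-\mathcal C_j)=\operatorname{span}\mathcal C$ and $\mathcal D_j\cup(-\mathcal D_j)=\operatorname{span}\mathcal C^\circ$.*

This gives coordinates on $\operatorname{gph}\widetilde{\mathcal J}$. For $\theta=(u,\chi,\nu)\in\mathbb X\times\mathbb V$, put $x=\bar x+u$ and $(z,y)=\varphi(\chi,\nu)$, and define
$$\Phi(\theta)=\big((\nabla_xL(x,y),\,g(x)-z),\ (x,y)\big).$$
Then $\Phi$ is $C^1$, and $\Phi'(0)=(\Lambda,M)$, where
$$\Lambda\theta=\big(Hu+A^*(B\chi+\nu),\ Au-\chi\big),\qquad M\theta=(u,B\chi+\nu).$$
Introduce the cones
$$\Theta=\mathbb X\times\operatorname{gph}\mathcal N_{\mathcal C},\qquad\Theta_{p,q}=\{\theta\in\Theta:\rho(\chi)\le p,\ \rho^\circ(\nu)\le q\}.$$
By Proposition 3.1(c), $\Phi$ maps a neighborhood of $0$ in $\Theta$ homeomorphically onto a neighborhood of $(0,\bar w)$ in $\operatorname{gph}\widetilde{\mathcal J}$. Under this mapping $\Theta_{p,q}$ corresponds to the $(p,q)$-points. Set
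$$\kappa_{p,q}=\inf\{\kappa\ge0:\ \|M\theta\|\le\kappa\|\Lambda\theta\|\ \text{ for all }\theta\in\Theta-\Theta_{p,q}\}.$$

**Lemma 3.1.** *The mapping $\widetilde{\mathcal J}$ is uniformly upper Lipschitz of order $(p,q)$ if and only if $\kappa_{p,q}<\infty$, and $\kappa_{p,q}$ is the infimum of the admissible constants. If $\widetilde{\mathcal J}$ is locally upper Lipschitz at $0$ for $\bar w$, then it is uniformly upper Lipschitz of order $(0,0)$.*

**Proof.** Let $\kappa$ be admissible, $\theta\in\Theta$ and $\theta'\in\Theta_{p,q}$. Apply (4) to $\Phi(t\theta)$ and $\Phi(t\theta')$, divide by $t$ and let $t\downarrow0$. This gives $\kappa_{p,q}\le\kappa$.

Conversely, let $\kappa_{p,q}<\infty$. Since $(\Lambda,M)$ is injective, there is $c$ with $\|\theta\|\le c\|\Lambda\theta\|$ on $\Theta-\Theta_{p,q}$. Given $\varepsilon>0$, the mapping $\Phi-\Phi'(0)$ is $\varepsilon$-Lipschitz on some ball around $0$. Take $\theta\in\Theta$ and $\theta'\in\Theta_{p,q}$ in this ball, with images $(\delta,w)$ and $(\delta',w')$. Then
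$$\|\delta-\delta'\|\ge(1-\varepsilon c)\|\Lambda(\theta-\theta')\|,\qquad
\|w-w'\|\le(\kappa_{p,q}+\varepsilon c)\|\Lambda(\theta-\theta')\|.$$
Hence every $\kappa>\kappa_{p,q}$ is admissible.

Finally, $\Theta_{0,0}=\mathbb X\times\operatorname{lin}\mathcal C\times\operatorname{lin}\mathcal C^\circ$, so $\Theta-\Theta_{0,0}=\Theta$. To obtain $\kappa_{0,0}\le\kappa$, the first argument is therefore needed only for $\theta'=0$. $\square$

We can now state the main theorem.

**Theorem 3.1.** *Let $\mathcal K$ be a spectral polyhedral cone, for instance that of problem (1). Let $\bar w=(\bar x,\bar y)$ be a KKT point, and let $p,q\ge0$.*

**(a)** *Suppose $\mathrm{SOSC}_p$ and $\mathrm{SRCQ}_q$ hold. Then $\mathcal J$ and $\widetilde{\mathcal J}$ are uniformly upper Lipschitz of order $(p,q)$. Moreover, at every $(p,q)$-point $(\delta,x,y)\in\operatorname{gph}\widetilde{\mathcal J}$ near $(0,\bar w)$, the point $x$ is locally optimal for (3).*

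**(b)** *If $\mathcal J$ or $\widetilde{\mathcal J}$ is uniformly upper Lipschitz of order $(p,q)$, then stable uniqueness of order $(p,q)$ holds.*

**(c)** *Stable uniqueness of order $(p,q)$ implies $\mathrm{SRCQ}_q$. If $\bar x$ is locally optimal, it also implies $\mathrm{SOSC}_p$.*

*Thus, at a local minimizer, the pair of conditions, the uniform upper Lipschitz property of either mapping, and stable uniqueness are equivalent at every order.*

**Proof.** **(a)** Consider the closed cone
$$\mathcal Z=\{(u,\chi,\nu):\ u\in\mathbb X,\ \chi\in\mathcal C_p,\ \nu\in\mathcal D_q,\ \langle\chi,\nu\rangle\ge0\}.$$
It contains $\Theta-\Theta_{p,q}$, by Proposition 3.1(b) and the monotonicity of $\mathcal N_{\mathcal C}$. Let $\theta=(u,\chi,\nu)\in\mathcal Z$ satisfy $\Lambda\theta=0$. Then
$$Au=\chi\in\mathcal C_p,\qquad Qu+A^*\nu=0,\qquad\langle u,Qu\rangle=-\langle\chi,\nu\rangle\le0.\tag{6}$$
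By $\mathrm{SOSC}_p$ we get $u=0$, and so $\chi=0$. By $\mathrm{SRCQ}_q$ we then get $\nu=0$.

Therefore $\|\Lambda\theta\|$ has a positive lower bound on the unit vectors of $\mathcal Z$, and $\kappa_{p,q}<\infty$. Lemmas 3.1 and 2.1 give the first assertion.

The SOSC and the SRCQ hold because $\mathcal C_0\subseteq\mathcal C_p$ and $\mathcal D_0\subseteq\mathcal D_q$. If $(\delta,w)$ is a $(p,q)$-point near $(0,\bar w)$, then (4) forces $w$ to equal the point $w_\delta$ of Lemma 2.2(b). This proves the second assertion.

**(b)** By Lemma 2.1 we may assume the property for $\widetilde{\mathcal J}$. Let $\hat L$ be the Lagrangian of $(\hat f,\hat g)$. Every KKT point $w$ for these data satisfies $w\in\widetilde{\mathcal J}(\Delta(w))$, where
$$\Delta(x,y)=\big(\nabla_x(L-\hat L)(x,y),\ g(x)-\hat g(x)\big).$$
On a fixed small ball $\mathcal V$ around $\bar w$, both the norm and the Lipschitz constant of $\Delta$ are at most $c\varepsilon$, with $c$ independent of $(\hat f,\hat g)$.

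Let $w,w'\in\mathcal V$ be KKT points for $(\hat f,\hat g)$, with $w'$ as in Definition 2.3. For small $\varepsilon$, (4) gives $\|w-w'\|\le\kappa c\varepsilon\|w-w'\|$. So $w=w'$ once $\kappa c\varepsilon<1$.

**(c)** We first prove a uniqueness statement for the linearized system.

**Claim.** *Let $(\chi',\nu')\in\operatorname{gph}\mathcal N_{\mathcal C}$ with $\rho(\chi')\le p$ and $\rho^\circ(\nu')\le q$. Suppose that*
$$Qu+A^*(\nu-\nu')=0,\qquad\nu\in\mathcal N_{\mathcal C}(\chi'+Au).\tag{7}$$
*Then $u=0$. If $\chi'=0$, then also $\nu=\nu'$.*

Put $\theta=(u,\chi'+Au,\nu)\in\Theta$ and $\theta'=(0,\chi',\nu')\in\Theta_{p,q}$. For small $t>0$, let $(\delta,x,y)=\Phi(t\theta)$ and $(\delta',\bar x,y')=\Phi(t\theta')$. By (7), $\Lambda(\theta-\theta')=0$. Hence
$$\delta-\delta'=o(t),\qquad x-\bar x=tu,\qquad y-y'=t(BAu+\nu-\nu')+o(t).$$
For a linear $T:\mathbb X\to\mathbb Y$ and a self-adjoint $S:\mathbb X\to\mathbb X$, define
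$$\hat g=g-\delta_g'-T(\cdot-\bar x),\qquad
\hat f=f-\langle\delta_f'-T^*y',\cdot\rangle-\tfrac12\langle\cdot-\bar x,S(\cdot-\bar x)\rangle.$$
Then $(\bar x,y')$ is a KKT point for $(\hat f,\hat g)$, and $(\hat g(\bar x),y')$ is a $(p,q)$-pair. The point $(x,y)$ is also a KKT point provided that
$$tTu=\delta_g-\delta_g',\qquad tSu+T^*(y-y')=\delta_f-\delta_f'.\tag{8}$$

Suppose $u\ne0$. The first equation has a solution $T=o(1)$. The second then prescribes $Su=o(1)$, and it has a self-adjoint solution $S=o(1)$.

Suppose instead that $u=0$, $\chi'=0$ and $\nu\ne\nu'$. Then $\delta_g=\delta_g'=0$, because $\varphi_1(0,\cdot)\equiv\bar z$. Since $(y-y')/t\to\nu-\nu'\ne0$, system (8) has a solution with $S=0$ and $T=o(1)$.

In both cases the data converge to $(f,g)$ in $C^2$ on the unit ball around $\bar x$, and two distinct KKT points converge to $\bar w$. This contradicts stable uniqueness and proves the claim.

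Now let $v\in\ker A^*\cap\mathcal D_q$, and write $v=\nu-\nu'$ as in Proposition 3.1(b). The claim with $u=0$ and $\chi'=0$ gives $v=0$. So $\mathrm{SRCQ}_q$ holds, and in particular $A\mathbb X+\mathcal C=\mathbb Y$.

For $\chi'\in\mathcal C$ with $\rho(\chi')\le p$, consider
$$\min\{\tfrac12\langle u,Qu\rangle:\ \chi'+Au\in\mathcal C\}.\tag{9}$$
Robinson's CQ holds at every feasible point. So every minimizer satisfies (7) with $\nu'=0$ [3, Theorem 3.9]. By the claim, the only possible minimizer is $0$.

Assume that $\bar x$ is locally optimal. For $\chi'=0$, Lemma 2.2(b) shows that the value of (9) is $0$. Hence $\langle u,Qu\rangle>0$ on $A^{-1}\mathcal C\setminus\{0\}$.

For general $\chi'$, the feasible set of (9) is closed and convex, contains $0$, and has recession cone $A^{-1}\mathcal C$. The objective is therefore coercive on it and attains its minimum. The minimizer is $0$, so $\langle u,Qu\rangle>0$ at every other feasible point. By Proposition 3.1(b), each $u$ with $Au\in\mathcal C_p$ is feasible for some such $\chi'$. This proves $\mathrm{SOSC}_p$. $\square$

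When the dual rank is unrestricted, local optimality can be dispensed with. The criterion is a Schur complement condition, like Robinson's criterion for strong regularity in the polyhedral case [18]. Put
$$\mathbb L=A^{-1}(\operatorname{lin}\mathcal C),\qquad\mathbb M=\{u:Qu\in\mathbb L^\perp\}.$$

**Theorem 3.2.** *At an arbitrary KKT point, $\mathcal J$ and $\widetilde{\mathcal J}$ are uniformly upper Lipschitz of order $(p,d)$ if and only if $\mathrm{SRCQ}_d$ holds and*
$$\langle u,Qu\rangle>0\quad\text{for all }u\in\mathbb M\setminus\{0\}\text{ with }Au\in\mathcal C_p.\tag{10}$$

**Proof.** Note that $\mathbb L^\perp=A^*(\mathcal C^\circ-\mathcal C^\circ)$. So $u\in\mathbb M$ in (6), and sufficiency follows as in Theorem 3.1(a).

For necessity, Theorem 3.1(b)–(c) gives $\mathrm{SRCQ}_d$ and the claim, now with no restriction on $\rho^\circ(\nu')$. If $u\in\mathbb L\cap\mathbb M$, then $Qu=A^*(\nu'-\nu)$ for some $\nu,\nu'\in\mathcal C^\circ$. Thus (7) holds with $\chi'=0$, and $u=0$. Since $\dim\mathbb M\ge\dim\mathbb X-\dim\mathbb L$, we get $\mathbb X=\mathbb L\oplus\mathbb M$.

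We show that $\langle u,Qu\rangle>0$ on $Z\setminus\{0\}$, where $Z=\mathbb M\cap A^{-1}\mathcal C$. We may assume $Z\ne\{0\}$. Take $\bar\nu$ in the relative interior of $\mathcal C^\circ$. Then $\langle\bar\nu,Au\rangle<0$ on $Z\setminus\{0\}$, so the set $\{u\in Z:\langle\bar\nu,Au\rangle=-1\}$ is compact. Let $u$ minimize $\langle\cdot,Q\cdot\rangle$ on it, with value $\vartheta$.

By homogeneity, $u$ minimizes $\langle\cdot,Q\cdot\rangle-\vartheta\langle\bar\nu,A\cdot\rangle^2$ on $Z$. Half the gradient at $u$ is $Qu+\vartheta A^*\bar\nu$, which is orthogonal to $\mathbb L$. Hence
$$-(Qu+\vartheta A^*\bar\nu)\in\mathcal N_{Z+\mathbb L}(u)=\mathcal N_{A^{-1}\mathcal C}(u)=A^*\mathcal N_{\mathcal C}(Au).$$
If $\vartheta\le0$, this is (7) with $\chi'=0$ and $\nu'=-\vartheta\bar\nu$, contradicting $u\ne0$. So $\vartheta>0$.

It follows that (9), restricted to $\mathbb M$, is coercive and has a minimizer $u$. The feasible set of (9) is its intersection with $\mathbb M$ plus $\mathbb L$, and $Qu\perp\mathbb L$. So $u$ is stationary for (9), and the claim gives $u=0$. Proposition 3.1(b) now yields (10). $\square$

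**Remark 3.1.**

**(a) The lowest order.** By Proposition 3.1(a) and Lemmas 2.1 and 3.1, the case $p=q=0$ contains both parts of the theorem in [12]. Under the assumptions of [12], the center $\bar w$ of the estimate may be replaced by any nearby perturbed KKT point of the same ranks, with a common constant and neighborhood.

**(b) Error bounds.** Assume $\mathrm{SOSC}_p$ and $\mathrm{SRCQ}_q$. Let $\Psi_{\delta'}$ be the residual $\Psi$ formed for problem (3) with parameter $\delta'$. If $\Psi_{\delta'}(x,y)=(e_1,e_2)$, then
$$(x,y+e_2)\in\widetilde{\mathcal J}\big(\delta'+(e_1+g'(x)^*e_2,\,e_2)\big).$$
Hence there is one constant $\kappa'$ with
$$\|w-w'\|\le\kappa'\|\Psi_{\delta'}(w)\|$$
for all $w$ near $\bar w$ and all $(p,q)$-points $(\delta',w')\in\operatorname{gph}\widetilde{\mathcal J}$ near $(0,\bar w)$.

**(c) Half the deficiency suffices.** Let $p,q\ge\lfloor d/2\rfloor$. By Proposition 3.1(d), $\mathrm{SOSC}_p$ is equivalent to $\mathrm{SOSC}_d$, the positivity of $Q$ on $A^{-1}(\operatorname{span}\mathcal C)$. Likewise $\mathrm{SRCQ}_q$ is equivalent to $\mathrm{SRCQ}_d$, the nondegeneracy condition $A\mathbb X+\operatorname{lin}\mathcal C=\mathbb Y$.

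Every nearby graph point is a $(d,d)$-point, and Lemma 2.2(b) gives existence. So, at a local minimizer, the order $(\lfloor d/2\rfloor,\lfloor d/2\rfloor)$ already makes $\widetilde{\mathcal J}$ locally single-valued and Lipschitz.

**(d) Sharpness.** Take $k=m=n$, $l=0$, $\bar x=\bar z=0$ and $\bar y=(-1,I)$. Then $d=m$, $B=0$, and
$$\begin{aligned}
\mathcal C_p&=\{(\operatorname{tr}W,W):W\in\mathbb S^m\text{ has at most }p\text{ negative eigenvalues}\},\\
\mathcal D_q\cap\mathbb W&=\{(t,W):W\in\mathbb S^m,\ W+tI\text{ has at most }q\text{ positive eigenvalues}\}.
\end{aligned}$$
For $1\le j\le m/2$, let $\Pi_j$ be the orthogonal projector whose kernel is spanned by $(0,\operatorname{Diag}(I_j,-I_j,0))$. Both problems below are convex and have the KKT point $(0,\bar y)$.

- For $G(x)=x$ and $f(x)=\frac12\|\Pi_jx\|^2-\langle\bar y,x\rangle$, the order $(p,q)$ holds exactly when $p<j$.
- For $G(x)=\Pi_jx$ and $f(x)=\frac12\|x\|^2-\langle\bar y,x\rangle$, it holds exactly when $q<j$.

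Thus all orders with $p,q\le\lfloor d/2\rfloor$ are distinct, and the threshold in (c) cannot be lowered.

**(e) Explicit forms.** In problem (1), suppose the $K$-parts of $\bar a$ and $\bar b$ are $(\bar t,\bar\sigma)$ and a positive multiple of $(-1,\bar u)$, with $\bar\sigma_k>0$. Split $\{i:\bar\sigma_i=\bar\sigma_k\}$ into $\beta_1,\beta_2,\beta_3$ according as $\bar u_i=1$, $0<\bar u_i<1$ or $\bar u_i=0$, and suppose $\beta_2\ne\emptyset$. Each $e\in\operatorname{span}C$ then has a common value $e_*$ on $\beta_2$. Within its span, $C$ is given by $e_i\ge e_*$ on $\beta_1$ and $e_i\le e_*$ on $\beta_3$. The set $C_p$ allows at most $p$ of these inequalities to fail.

For problem (2), $A$ is the identity, so every $\mathrm{SRCQ}_q$ holds. Let $\bar X$ be a solution of rank $r_0$, and let $\bar Y=\mathcal A^*(b-\mathcal A(\bar X))$ have $j$ singular values equal to $\mu$. Let $U_1,V_1$ consist of the first $j$ singular vectors of $\bar X+\bar Y$. On $\mathbb T_+$, the operator $B$ vanishes for the forms $\xi_i-\xi_{i'}$ with $i,i'\le j$ and is positive for all others. So $\mathrm{SOSC}_p$ reads:

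> $\mathcal A(U_1WV_1^{\mathsf T})\ne0$ for every nonzero $W\in\mathbb S^j$ whose trailing block of size $j-r_0$ has at most $p$ negative eigenvalues.

The extreme cases correspond to the criteria for strong minima [9] and Lipschitz stability [16]. Counting negative eigenvalues in a null space is familiar from positive semidefinite matrix recovery [20].

**(f) Scope.** The common neighborhood in Definition 2.2 matters. Take $\mathcal K=\mathbb R^2_+$, $g(x)=x$, $f(x)=x_1^2+4x_1x_2+x_2^2$ and $\bar w=0$. The graph of $\widetilde{\mathcal J}$ is a union of four closed pieces of graphs of linear mappings. So $\widetilde{\mathcal J}$ is locally upper Lipschitz at each graph point, with one constant. Yet $\mathrm{SOSC}_1$ fails.

For nonoptimal KKT points and $q<d$, we have only the criterion of Lemma 3.1 and claim no second-order characterization.

## Appendix A

**Proof of Lemma 2.1.** The homeomorphism
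$$(\delta,x,y)\mapsto(\tilde\delta,\tilde w)=\big((\delta_f+g'(x)^*\delta_g,\ \delta_g),\ (x,y+\delta_g)\big)$$
fixes $(0,\bar w)$, maps $\operatorname{gph}\mathcal J$ onto $\operatorname{gph}\widetilde{\mathcal J}$, and preserves $(p,q)$-points.

Since $g'$ is locally Lipschitz, there is a constant $c$ such that, for each $\varepsilon>0$, any two points close enough to $(0,\bar w)$ satisfy
$$\|\tilde\delta-\tilde\delta'\|\le c\|\delta-\delta'\|+\varepsilon\|w-w'\|,\qquad
\|w-w'\|\le\|\tilde w-\tilde w'\|+\|\delta-\delta'\|.$$
Thus (4) for the images implies $(1-\kappa\varepsilon)\|w-w'\|\le(\kappa c+1)\|\delta-\delta'\|$. The inverse homeomorphism has the same form with minus signs, so the argument can be reversed. $\square$

## Appendix B

The proof of Proposition 3.1 combines the standard slice construction for compact group actions with the idea of the polyhedral reduction lemma [8]. See [6] for related lifts of polyhedral faces to matrix spaces.

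Let $\mathscr P_0$ be the stabilizer of $\bar\gamma$ in $\mathscr P$. It fixes $\bar a$ and $\bar b$, and so preserves $C,D,\rho_C,\rho_D,C_p$ and $D_q$.

Let $\mathscr G_0\subseteq\mathscr G$ consist of the elements whose orthogonal factors are block diagonal for the blocks of $\mathbb W$, with $U$ and $V$ agreeing on symmetric blocks. These elements preserve $\mathbb W$ and fix $\bar c$, hence also $\bar z$ and $\bar y$. Every $\omega\in\mathbb W$ equals $R\iota\lambda(\omega)$ for some $R\in\mathscr G_0$. Also, $\lambda(R\iota e)\in\mathscr P_0e$ for all $R\in\mathscr G_0$ and $e\in\mathbb R^N$.

Write $\mathcal C_W=\mathcal C_0\cap\mathbb W$ and $\mathcal D_W=\mathcal D_0\cap\mathbb W$.

**Lemma B.1.** *The cones $\mathcal C_W$ and $\mathcal D_W$ are mutually polar in $\mathbb W$. For small $\zeta,\eta\in\mathbb W$,*
$$\zeta\in\mathcal C_W\iff\bar z+\zeta\in\mathcal K\cap\bar y^\perp,\qquad
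\eta\in\mathcal D_W\iff\bar y+\eta\in\mathcal K^\circ\cap\bar z^\perp.\tag{11}$$
*In these cases $r(\bar z+\zeta)=r(\bar z)+\rho(\zeta)$ and $r^\circ(\bar y+\eta)=r^\circ(\bar y)+\rho^\circ(\eta)$.*

**Proof.** Write $\zeta=R\iota e$ with $R\in\mathscr G_0$ and $e=\lambda(\zeta)$. Then $\bar z+\zeta=R\iota(\bar a+e)$ belongs to $\mathcal K\cap\bar y^\perp$ if and only if $\bar a+e$ belongs to the face $P\cap\bar b^\perp$.

Near $\bar a$, this face coincides with $\bar a+C$. This proves the first equivalence. It also gives $\dim F_P(\bar a+e)=\dim F_C(e)$, which is the rank formula. The argument for $\eta$ is the same, by (5).

For small $\zeta\in\mathcal C_W$ and $\eta\in\mathcal D_W$, (11) gives $\langle\zeta,\eta\rangle=\langle\bar z+\zeta,\bar y+\eta\rangle\le0$. By scaling, $\langle\mathcal C_W,\mathcal D_W\rangle\le0$. Each $R\iota e$ is the orthogonal sum $R\iota\Pi_C(e)+R\iota\Pi_D(e)$. Now apply (M). $\square$

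**Lemma B.2.** *We have*
$$\mathcal C_p\cap\mathbb W=\{\zeta-\zeta':\zeta,\zeta'\in\mathcal C_W,\ \rho(\zeta')\le p\},$$
*and likewise for $\mathcal D_q\cap\mathbb W$.*

**Proof.** For "$\subseteq$", write $\omega=R\iota(e-e')$ with $R\in\mathscr G_0$, $e,e'\in C$ and $\rho_C(e')\le p$. Take $\zeta=R\iota e$ and $\zeta'=R\iota e'$.

For "$\supseteq$" we use two classical theorems.

- For symmetric matrices, the difference of the ordered eigenvalue vectors of $X+Y$ and $X$ is majorized by the eigenvalue vector of $Y$ (Lidskii; [2, Section III.4]).
- For rectangular matrices, $|\sigma(X+Y)-\sigma(X)|$ is weakly majorized by $\sigma(Y)$ (Mirsky; [10, Section 3.4]).

Applied block by block, they give
$$\lambda(\zeta-\zeta')-\lambda(-\zeta')\in\operatorname{conv}\big(\mathscr P_0\lambda(\zeta)\big)\subseteq C.$$
The vector $e'=-\lambda(-\zeta')$ lies in $\mathscr P_0\lambda(\zeta')$. So $e'\in C$ and $\rho_C(e')\le p$. Hence $\lambda(\zeta-\zeta')\in C-e'\subseteq C_p$. $\square$

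**Proof of Proposition 3.1.** By Lemma B.1, $\mathcal C_0=\mathbb T_+\oplus\mathcal C_W$ and $\mathcal D_0=\mathbb T_0\oplus\mathcal D_W$ are mutually polar. We first prove (b)–(d) with $\mathcal C_0$ in place of $\mathcal C$, and then prove (a).

**Part (b)** follows at once from Lemma B.2.

**Part (c).** Let $S=E_{ji}-E_{ij}$, of the appropriate size. Consider the operators $X\mapsto S_1X-XS_2$ with $(S_1,S_2)$ equal to $(S,S)$, $(-S,S)$ and, for $j>m$, $(0,S)$. They map the matrix with diagonal $\xi$ to
$$(\xi_i-\xi_j)(E_{ij}+E_{ji}),\qquad(\xi_i+\xi_j)(E_{ij}-E_{ji}),\qquad\xi_iE_{ij},$$
respectively. Divide these operators by $\alpha(\bar a)$ if $\mathbb Y_\alpha\subseteq\mathbb T_+$, and by $\alpha(\bar b)$ if $\mathbb Y_\alpha\subseteq\mathbb T_0$. By linearity we obtain operators $\Omega_\tau$, depending linearly on $\tau=\tau_++\tau_0\in\mathbb T_+\oplus\mathbb T_0$, such that
$$\exp\Omega_\tau\in\mathscr G,\qquad\Omega_\tau\bar z=\tau_+,\qquad\Omega_\tau\bar y=B\tau_++\tau_0.$$
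For $(\chi,\nu)=(\tau_++\zeta,\ \tau_0+\eta)\in\mathbb V$, define
$$\varphi(\chi,\nu)=\big(\exp(\Omega_\tau)(\bar z+\zeta),\ \exp(\Omega_\tau)(\bar y+\eta)\big).$$
The formulas for $\varphi(0)$, $\varphi'(0)$ and $\varphi_1(0,\cdot)$ follow directly.

By Moreau's decomposition, $(\chi,\nu)\mapsto(\tau,\omega)$, with $\omega=\zeta+\eta$, is a homeomorphism of $\operatorname{gph}\mathcal N_{\mathcal C_0}$ onto $(\mathbb T_+\oplus\mathbb T_0)\times\mathbb W$. Likewise, $(z,y)\mapsto z+y$ is a homeomorphism of $\operatorname{gph}\mathcal N_{\mathcal K}$ onto $\mathbb Y$.

By (11), $\varphi$ maps small elements of the first graph into the second. In the coordinates just described it is
$$\psi(\tau,\omega)=\exp(\Omega_\tau)(\bar c+\omega).$$
The derivative of $\psi$ at $0$ is $(\tau,\omega)\mapsto\tau+B\tau+\omega$. It is invertible, because $I+B$ acts on $\mathbb Y_\alpha\subseteq\mathbb T_+$ by the nonzero factor $\alpha(\bar\gamma)/\alpha(\bar a)$. Hence $\psi$ is a local diffeomorphism. The rank formulas follow from Lemma B.1, since ranks are $\mathscr G$-invariant.

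**Part (d).** Work modulo $\operatorname{lin}C$, so that $C$ is pointed and has dimension $d$. For $e\in\operatorname{span}C$, the polyhedron $\{(e_1,e_2)\in C\times C:e_1-e_2=e\}$ is nonempty and contains no line. So it has a vertex $(e_1,e_2)$.

The spans of $F_C(e_1)$ and $F_C(e_2)$ meet only at $0$, since otherwise both points could be moved back and forth along a common vector. Thus $\rho_C(e_1)+\rho_C(e_2)\le d$. Consequently $e$ or $-e$ belongs to $C_{\lfloor d/2\rfloor}$.

By part (b), $\operatorname{span}\mathcal C_0=\mathcal C_d$. For $\chi\in\mathcal C_d$, apply the preceding conclusion to $e=\lambda(\chi)$ and use $\lambda(-\chi)\in\mathscr P_0(-e)$. This shows that $\chi$ or $-\chi$ belongs to $\mathcal C_{\lfloor d/2\rfloor}$. The proof for $\mathcal D_j$ is identical.

**Part (a).** First apply the construction above to a pair $(z_0,0)$, for any $z_0\in\mathcal K$. By (11), a point $\psi(\tau,\omega)$ near $z_0$ lies in $\mathcal K$ if and only if $\omega$ lies in the corresponding cone $\mathcal C_W$. The mapping $\psi(\tau,\omega)\mapsto\omega$, taken modulo $\operatorname{lin}\mathcal C_W$, is a smooth submersion. Hence $\mathcal K$ is $C^2$-cone reducible, and Lemma 2.2 applies.

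Return to $(\bar z,\bar y)$ and let $(\chi,\nu)\in\operatorname{gph}\mathcal N_{\mathcal C_0}$. For small $t>0$, the pair $\varphi(t\chi,t\nu)$ lies in $\operatorname{gph}\mathcal N_{\mathcal K}$. Since $\Pi_{\mathcal K}$ is Lipschitz, it follows that
$$\Pi_{\mathcal K}'(\bar c;\chi+B\chi+\nu)=\chi.\tag{12}$$
Every element of $\mathbb Y$ has the form $\chi+B\chi+\nu$ for such a pair. So the range of $\Pi_{\mathcal K}'(\bar c;\cdot)$ is $\mathcal C_0$.

By Lemma 2.2(a), this range is contained in $\mathcal C$, and the choice $v=\frac12\nabla\Upsilon(\chi)$ shows that it contains every $\chi\in\mathcal C$. Hence $\mathcal C_0=\mathcal C$ and $\mathcal D_0=\mathcal C^\circ$. Lemma 2.2(a) and (12) with $\nu=0$ give $\Upsilon(\chi)=\langle\chi,B\chi\rangle$. Finally, $\ker A^*\cap\mathcal C^\circ=\{0\}$ is the polar form of $A\mathbb X+\mathcal C=\mathbb Y$. $\square$
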